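# Learning Single Index Models from Calibrated Losses Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated losses make the fitting of a generalized linear model convex. Ganti, Rao, Willett and Nowak proposed using them to learn the transfer function of a single index model as well. We determine how far this idea can go. All calibrated losses depend on the labels only through $X^\top y$, and we compute, up to constants, the minimax excess risk of learning from $(X,X^\top y)$ with $n$ samples and $d$ Gaussian features.

For an $s$-sparse weight vector with $s\le d/2$, the risk is $s\log(ed/s)/n+\min(n,d)^{-2/3}$. Without sparsity it is $d/n+(n/d^2)\log\log(d^2/n)$, capped at a constant. Learning is then possible exactly when $d\ll n\ll d^2$, and additional samples eventually hurt every method. For $\ell_1$-penalized proximal methods the second rate reappears in arbitrarily high dimension, with $s$ in place of $d$. Simple non-iterative algorithms attain all three rates.

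## 1 Introduction

A single index model (SIM) for a response $y\in[0,1]$ and features $x\in\mathbb R^d$ states that
$$\mathbb E[y\mid x]=g_\star(w_\star^\top x),\tag{1}$$
where the weight vector $w_\star$ and the monotone transfer function $g_\star$ are both unknown. If $g_\star$ were known, $w_\star$ could be fitted by convex optimization. Let $X$ be the $n\times d$ matrix with rows $x_i^\top$. A monotone $g$ with antiderivative $\Phi$ defines the convex *calibrated loss*
$$L_g(w)=\frac1n\sum_{i=1}^n\Phi(w^\top x_i)-w^\top b,\qquad b=\frac1nX^\top y.\tag{2}$$
Least squares and logistic regression are special cases.

Ganti, Rao, Willett and Nowak [11] proposed learning $g_\star$ from these losses too. Their algorithm ciSILO alternates between a proximal step on $L_g+\lambda\|\cdot\|_1$ and a choice of $g$ that makes the current $w$ as nearly stationary as possible. It was the best method in their experiments. Its guarantee, however, is inherited from an initializer and a validation step, both of which apply the squared loss to individual labels. This leaves open what the calibrated losses themselves can learn.

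By (2), a learner that knows $X$ and every loss $L_g$ knows exactly $(X,b)$. We call any randomized function of $(X,b)$ a *summary learner*. The iterates of ciSILO, started from a label-free transfer function, are summary learners. So are the Lasso and sparse logistic regression. Our results, for Gaussian features, are the following.

1. **Sparse weights.** For $s\le d/2$, the minimax excess risk of summary learners is of order $s\log(ed/s)/n+\min(n,d)^{-2/3}$. No sample size brings it below $d^{-2/3}$. The optimal algorithm learns $g_\star$ from the *irrelevant* features.
2. **Dense weights.** Without sparsity the minimax risk is of order $d/n+(n/d^2)\log\log(d^2/n)$, until it saturates at a constant for $n\gtrsim d^2$. It decreases up to $n\approx d^{3/2}$ and then increases. The optimal algorithm reads $g_\star$ off a normal quantile plot of the numbers $x_i^\top b$.
3. **Proximal methods when $n\ll d$.** Suppose a method sees the data only through the optimality conditions of the penalized losses. For weight vectors with $s$ well-separated nonzero entries, its best possible risk is the dense rate with $s$ in place of $d$. This risk is bounded away from zero when $n\gtrsim s^2$, which includes the whole range $n\gg s^3$ in which the bounds of [11] are informative.

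Section 2 gives the model and the two algorithms. Section 3 states the minimax rates, Section 4 treats proximal methods, and Section 5 concludes. Complete proofs are in the appendix.

### 1.1 Related work

Efficient learning of monotone SIMs goes back to the Isotron [13] and its Lipschitz variant [12]. Sparse SIMs are treated in [2, 9, 11]. These guarantees all use individual labels to fit the transfer function. Plan, Vershynin and Yudovina [16] showed that $b$ suffices to estimate $w_\star$, and we use their estimator for that part. The loss (2) appears in [1, 3].

The vector $b$ is known as the mean operator. Quadrianto et al. [17] and Patrini et al. [14] showed that it is sufficient for minimizing losses such as (2). We ask how much it retains about a nonparametric model, for which it is not sufficient. We know of no earlier minimax analysis of this question.

The closest lower bound is that of Pilanci and Wainwright [15]. They showed that a random $m$-row sketch of a linear regression problem is worth at most about $m$ samples. The $d^{-2/3}$ lower bound in Theorem 1 has the same source, with $X^\top$ as the sketch. Their argument cannot give a risk that grows with $n$, and Theorem 2 needs a different one.

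Our algorithms use the fact that an in-sample prediction contains a trace of its own label. Bellec [5] and Sawaya, Uematsu and Imaizumi [19] quantify this trace for SIMs with $n\asymp d$. The latter subtract it and then estimate the link from the labels. Here the trace is the only signal. Related ideas underlie tracing attacks [10] and the imputation of traits from genetic summary statistics [18]. Non-Gaussian projections of Gaussian samples are studied in [6]. We also use Gaussian conditioning [4, 8] and Stein's identity [20]. Our $\log\log$ factor has the same origin as the one in the Wasserstein convergence of Gaussian samples [7].

**The LPAV and QPFit:** Let $\mathcal G$ be the set of nondecreasing 1-Lipschitz functions from $\mathbb R$ to $[0,1]$. Given pairs $(p_i,y_i)$, the LPAV [12] returns a minimizer of $\sum_i(g(p_i)-y_i)^2$ over $\mathcal G$. In ciSILO it is replaced by QPFit, which at the current iterate $w$ solves
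$$\min_{g\in\mathcal G}\ \|\nabla L_g(w)+\lambda\beta\|_2,\qquad \beta\in\partial\|w\|_1.\tag{3}$$
Since $\nabla L_g(w)=\frac1nX^\top g(Xw)-b$, this program depends on the labels only through $b$. Here and below, scalar functions act on vectors entrywise.

## 2 Statistical model and proposed algorithms

The pairs $(x_i,y_i)$ are i.i.d. and follow (1). The learner receives $(X,b)$ and returns a predictor $\hat h:\mathbb R^d\to[0,1]$. We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard normal variable. Its density is $\varphi$, its distribution function is $\Psi$, and $\|f\|_\gamma^2=\mathbb Ef(Z)^2$. Both algorithms below return $\hat h(x)=\hat g(\hat w^\top x)$.

### 2.1 SteinFit: imputing labels from irrelevant features

If feature $j$ is irrelevant, then $b_j=\frac1n\sum_ix_{ij}y_i$ is a random linear measurement of the label vector. Multiplying these measurements by $X$ gives a noisy copy of the labels. We damp the relevant coordinates with an arctangent, and Stein's identity supplies the correct scale.

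> **Algorithm 1: SteinFit.** Input: $X$, $b$, $s$.
> 1. Keep the $s$ entries of $b$ of largest magnitude, and normalize to get a unit vector $\hat w$.
> 2. Set $v_0=\arctan(\sqrt n\,b)$, $\ v=v_0-(\hat w^\top v_0)\hat w$ and $\kappa=\sum_{j}(1+nb_j^2)^{-1}$.
> 3. Set $p=X\hat w$ and $\tilde y=\sqrt n\,Xv/\kappa$.
> 4. Let $\hat g$ be the output of the LPAV on the pairs $(p_i,\tilde y_i)$.

### 2.2 QQFit: the transfer function from a quantile plot

Without sparsity there may be no irrelevant features. However, $x_i^\top b$ contains the term $\|x_i\|^2y_i/n\approx(d/n)y_i$. This term bends the normal quantile plot of the numbers $x_i^\top b$ by about $(d/n)g_\star$. QQFit measures the bend. Below, clip denotes truncation to $[0,1]$.

> **Algorithm 2: QQFit.** Input: $X$, $b$.
> 1. Set $\hat w=b/\|b\|$ and $p=Xb$. Sort $p$ into $p_{(1)}\le\dots\le p_{(n)}$.
> 2. Set $\displaystyle\hat g(t)=\operatorname{clip}\Big[\frac nd\big(p_{(\lceil n\Psi(t)\rceil)}-\|b\|\,t\big)\Big]$.

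**Remarks:** Each algorithm takes $O(nd)$ time plus one sort or one LPAV call. If $b=0$, any coordinate vector serves as $\hat w$. Projecting the output of QQFit onto $\mathcal G$ in $\|\cdot\|_\gamma$ makes it monotone and preserves its guarantee.

## 3 Theoretical analysis of summary learners

The excess risk of a predictor is $\mathcal E(\hat h)=\mathbb E_x\big(\hat h(x)-g_\star(w_\star^\top x)\big)^2$. Put $\theta(g)=\mathbb E\,Zg(Z)=\mathbb E\,g'(Z)$, and fix $\theta_0\in(0,1/30]$. Our assumptions are:

- **A1.** $x_i\sim N(0,I_d)$.
- **A2.** $y\in[0,1]$, equation (1) holds, and the law of $y$ given $x$ depends only on $w_\star^\top x$.
- **A3.** $g_\star\in\mathcal G$ and $\theta:=\theta(g_\star)\ge\theta_0$.
- **A4.** $\|w_\star\|=1$ and $\|w_\star\|_0\le s$.

Let $\mathcal R(n,d,s)=\inf\sup\mathbb E\,\mathcal E(\hat h)$. The infimum is over all summary learners, efficient or not, and the supremum is over all models satisfying A1–A4. The constants $c,C$, and those implicit in $\asymp$, depend only on $\theta_0$.

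**Theorem 1.** *For all $n\ge1$ and $2\le s\le d/2$,*
$$\mathcal R(n,d,s)\asymp\min\Big\{1,\ \frac{s\log(ed/s)}n+\frac1{\min(n,d)^{2/3}}\Big\},$$
*and SteinFit attains this rate.*

**Proof Sketch:** A change in $g_\star$ shifts the label vector, and $b$ records only the projection of the shift onto the column space of $X$. When $n>d$, this projection keeps about a fraction $d/n$ of the squared length. Assouad's lemma then gives the lower bound. For the upper bound, Gaussian conditioning shows that $\tilde y_i$ is close to $y_i$ plus noise of variance $O(n/d)$. Because $v\perp\hat w$, the noise is nearly independent of $p_i$. The LPAV therefore behaves as if it had $\min(n,d)$ ordinary samples.

Our main result concerns dense weight vectors. Define
$$\mathcal D(n,d)=\min\Big\{1,\ \frac dn+\frac n{d^2}\log\log\Big(16+\frac{d^2}n\Big)\Big\}.$$

**Theorem 2.** *For all $n\ge1$ and $d\ge2$,*
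$$\mathcal R(n,d,d)\asymp\mathcal D(n,d),$$
*and QQFit attains this rate. The lower bound holds even if every entry of $w_\star$ is known to be at least $1/(2\sqrt d)$.*

**Proof Sketch:** We put a smooth prior on $w_\star$. When $g_\star$ moves by $\Delta$, we move $w_\star$ in a direction that depends on $X$ and cancels most of the change in $b$. The label noise absorbs the remainder. The statistical cost is governed by the divergence of this motion, and it is of order $d^2/n$ times a squared Sobolev norm of $\Delta$. For the upper bound, the quantile plot has bend of size $d/n$ and sampling error of size $n^{-1/2}$. The square of their ratio is $n/d^2$. On both sides, the Gaussian tails contribute the $\log\log$ factor.

**Remarks:** The dense risk is smallest at $n\asymp d^{3/2}/\sqrt{\log\log d}$, where it has order $\sqrt{(\log\log d)/d}$. It can grow with $n$ because a learner cannot remove samples from the sum $b$. For $n\ge d^2$, appending $d$ pure-noise features before forming $b$ lowers the risk from a constant to $O(d^{-2/3})$, by Theorem 1.

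The last clause of A2 is not assumed in [11]. It is needed only for the upper bounds, and it holds automatically for binary labels. The lower bounds for the transfer function use continuous labels in $[0,1]$, as [11] allows. They cannot hold for binary labels in exact arithmetic, because $(X,b)$ then determines $y$ almost surely.

**The role of $\theta$:** In [11], $\theta$ serves as a signal-to-noise ratio. Our lower bounds do not come from a weak signal. All the hard instances have the same value of $\theta$, which exceeds $1/30$. Moreover, QQFit estimates $w_\star$ with squared error $O(d/n)$ for every $n$. Only the transfer function is lost.

**Comparison with learning from individual labels:** The bound of [11] is $\tilde O((s^3/n)^{1/4})$ when the fitted vector has $O(s)$ nonzero entries. If SteinFit is given the true labels in place of $\tilde y$, our proof yields $O(s\log(ed/s)/n+n^{-2/3})$. This is the familiar sum of a parametric and a univariate rate, and we use it only as a benchmark. In the sparse case, calibrated losses add $d^{-2/3}$ to it. In the dense case with $n\gtrsim d^2$, they forfeit consistency.

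## 4 Proximal methods in high dimensions

When $n\le d$, the pair $(X,b)$ determines $y$, so summary learners lose nothing. Algorithms based on an $\ell_1$ penalty, however, threshold away the coordinates of $b$ that SteinFit relies on.

Let $r_\lambda(w,g)$ be the element of least norm in $\nabla L_g(w)+\lambda\,\partial\|w\|_1$, and let $\operatorname{Prox}_\lambda$ denote soft thresholding at level $\lambda$. A *$T$-step proximal method* starts at $w_0=0$. For $t=0,\dots,T-1$ it is shown $Xw_t$ and the entire map $g\mapsto r_\lambda(w_t,g)$ on $\mathcal G$. Using everything shown so far, it picks $g_t\in\mathcal G$ and $\eta_t>0$, and moves to
$$w_{t+1}=\operatorname{Prox}_{\lambda\eta_t}\big(w_t-\eta_t\nabla L_{g_t}(w_t)\big).$$
Finally it is shown $X$ and may output any predictor.

The iteration of ciSILO is of this kind when (3) is minimized over the subgradient $\beta$ as well as over $g$. The choice of $\beta$ is left open in [11].

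**Theorem 3.** *Let $2\le s\le d$ and $T\ge1$, and suppose that*
$$C\sqrt{\log(ndT)/n}\le\lambda\le\theta_0/(4\sqrt s)$$
*for a sufficiently large $C$. Consider the models satisfying A1–A4 in which $w_\star$ has exactly $s$ nonzero entries, each of magnitude at least $1/(2\sqrt s)$. Over these models, the minimax excess risk of $T$-step proximal methods is of order $\mathcal D(n,s)$.*

**Proof Sketch:** With high probability, at every iterate and for every $g$, the gradient is below the threshold off the true support $S$. The method is then a summary learner for the dense problem on $S$. Conversely, the first step reveals $S$ and $b_S$, so QQFit can be run on those coordinates.

**Remarks:** The lower limit on $\lambda$ is the customary size of a Lasso penalty. For $n\gtrsim s^2$, no step sizes and no rule for choosing $g_t$ make such a method consistent. The initializer and validation step behind the guarantee of [11] therefore cannot both be dropped for this version of ciSILO. If $\beta$ is instead fixed in advance, (3) keeps the inactive coordinates, and only the lower bounds of Theorems 1 and 2 apply.

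## 5 Conclusions

We have found the minimax rates for learning a Gaussian SIM from its calibrated losses. The transfer function can be recovered from irrelevant features, or from a bend in the in-sample predictions that becomes undetectable at $n\asymp d^2$. Natural remaining questions concern sparsity $s=d-o(d)$, other structural constraints, and binary labels with $b$ given to finite precision.

## A Preliminaries

We write $w,g$ for $w_\star,g_\star$, and put $z=Xw$, $P=I-ww^\top$ and $N=\min(n,d)$. For a random variable $Y$, the notation $Y=O_*(a)$ means $(\mathbb E|Y|^q)^{1/q}\le C_qa$ for every $q\ge1$. Such bounds multiply, by Hölder's inequality.

Two inequalities connect prediction with estimation of $g$. First, for a unit vector $u$, the predictor $\hat h(x)=\hat g(u^\top x)$ satisfies
$$\mathcal E(\hat h)\le2\|\hat g-g\|_\gamma^2+2\|u-w\|^2.\tag{4}$$
Second, for an arbitrary $\hat h$, let $Q$ be the quantile function of $\hat h(x)$ under $x\sim N(0,I_d)$. The quantile coupling minimizes mean squared distance and $g$ is nondecreasing, so
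$$\|Q\circ\Psi-g\|_\gamma^2\le\mathcal E(\hat h).\tag{5}$$
Computing $Q\circ\Psi$ does not require knowing $w$.

The following Gaussian estimates are standard; see, for example, [23]. We write $\|x\|_{(k)}$ for the largest Euclidean norm of at most $k$ entries of $x$.

**Proposition 1.**

1. *If $\zeta\sim N(0,P)$, then $\|\zeta\|_{(2s)}=O_*(\sqrt{s\log(ed/s)})$.*
2. *If $n\ge d$, then $\mathbb P(\sigma_{\min}(X)\le\sqrt n-\sqrt d-t)\le e^{-t^2/2}$.*
3. *If $n\ge d$ and $D$ is a fixed diagonal matrix with entries in $[0,1]$, then $\|X^\top DX-(\operatorname{tr}D)I\|_{\rm op}=O_*(\sqrt{nd})$.*

### A.1 Tools for the upper bounds

Put $\hat\theta=z^\top y/n$, $\hat\nu=\|y\|/\sqrt n\le1$ and $\nu=(\mathbb Ey_1^2)^{1/2}\ge\theta$. Both $\hat\theta-\theta$ and $\hat\nu-\nu$ are $O_*(n^{-1/2})$. Let $y^\circ=y/\|y\|$, with any fixed unit vector used if $y=0$.

**Lemma 1.** *There are $\zeta,\zeta'\sim N(0,P)$ and a matrix $\tilde X$ with $\tilde Xw=z$ such that*
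$$b=\hat\theta w+\hat\nu\zeta/\sqrt n,\qquad X=\tilde X+y^\circ(\zeta-\zeta')^\top.$$
*The objects $(z,y)$, $\zeta$ and $\zeta'$ are independent. The matrix $\tilde XP$ has i.i.d. $N(0,P)$ rows and is independent of $(z,y,\zeta)$.*

*Proof.* By A2, $XP$ is independent of $(z,y)$. Set $\zeta=PX^\top y^\circ$, which gives the formula for $b$. Given $(z,y)$, the vector $\zeta$ has law $N(0,P)$ and is independent of $(I-y^\circ y^{\circ\top})XP$. Replacing $\zeta$ by a fresh copy $\zeta'$ therefore leaves the conditional law of $XP$ unchanged. This replacement defines $\tilde X$. ∎

Let $\chi=(z_0,\omega_1,\omega_2,y_0)$, where $(z_0,y_0)$ is distributed as $(z_1,y_1)$ and $\omega_1,\omega_2$ are further independent standard normals. Write $\mathbb E_n$ for the average over $n$ i.i.d. copies of $\chi$, and $\mathbb E_\chi$ for expectation over a fresh copy. For $f\in\mathcal G$, $a\in\mathbb R^4$ and a function $k(t,\chi)$, define
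$$q^k_{f,a}(\chi)=k\big(f(a^\top\chi),\chi\big)-k\big(g(a^\top\chi),\chi\big).$$
Let $a_0=(1,0,0,0)$.

**Lemma 2.** *Let $n^{-1/3}\le r_0\le1$. There are random variables $W,W_0$ with $\|W\|_{L_4}\le C(nr_0)^{-1/2}$ and $\|W_0\|_{L_4}\le Cn^{-1/2}$ such that, for all $f\in\mathcal G$ and $\|a-a_0\|\le1$,*
$$|(\mathbb E_n-\mathbb E_\chi)q^k_{f,a}|\le\begin{cases}W\max\{r_0,\|f-g\|_\gamma,\|a-a_0\|\},&k\in\{(t-y_0)^2,\ ty_0,\ t\omega_1,\ t\omega_2\},\\ W_0,&k=tz_0.\end{cases}$$

*Proof.* Write $\mathbb G_n=\sqrt n(\mathbb E_n-\mathbb E_\chi)$ and $\|q\|_B^2=2\mathbb E(e^{|q|}-1-|q|)\le\mathbb Eq^2e^{|q|}$. We use three results from [22].

- (Theorem 2.7.5) For any probability measure $Q$ on $\mathbb R$, the monotone functions into $[0,1]$ are covered by $e^{C/\epsilon}$ brackets of $L_2(Q)$-size $\epsilon$.
- (Lemma 3.4.3) If $\|q\|_B\le\delta$ on a class, then $\mathbb E\sup|\mathbb G_nq|\le C\mathcal J\big(1+\mathcal J/(\delta^2\sqrt n)\big)$, where $\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon,\|\cdot\|_B)}\,d\epsilon$.
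- (Theorem 2.14.5) For a class with envelope $L$, $\big\|\sup|\mathbb G_nq|\big\|_{L_4}\le C\big(\mathbb E\sup|\mathbb G_nq|+n^{-1/4}\|L\|_{L_4}\big)$.

Fix $r\in[r_0,1]$, and restrict to $\|f-g\|_\gamma\le r$ and $\|a-a_0\|\le r$. Each of the first four choices of $k$ is Lipschitz in $t\in[0,1]$ with constant $L=2+|\omega_1|+|\omega_2|$. Since $f-g$ is 1-Lipschitz,
$$|q^k_{f,a}|\le L\min\{1,\ |(f-g)(z_0)|+r\|\chi\|\}.$$
As $L$ is independent of $z_0$, this gives $\|q^k_{f,a}\|_B\le Cr$.

Take an $\epsilon$-net of at most $(3/\epsilon)^4$ points $a'$. For each $a'$, bracket $\mathcal G$ in $L_2(Q)$, where $Q$ is the law of $a'^\top\chi$ after reweighting by $L^2e^{6L}$. If $\|a-a'\|\le\epsilon$ and $0\le f_-\le f\le f_+\le1$, then
$$|q^k_{f,a}-q^k_{f_-,a'}|\le L\big[(f_+-f_-)(a'^\top\chi)+2\min\{1,\epsilon\|\chi\|\}\big]\le3L.$$
This yields $e^{C/\epsilon}$ brackets of $\|\cdot\|_B$-size $C\epsilon$, so $\mathcal J\le C\sqrt r$. Since $r\ge n^{-1/3}$, the last two results give $\big\|\sup|\mathbb G_nq|\big\|_{L_4}\le C\sqrt r$.

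Divide by $r\sqrt n$ and sum over dyadic values of $r$ between $r_0$ and $1$. This gives $W$. For $k=tz_0$, the same argument with $L=|z_0|$ and $r=1$ gives $W_0$. ∎

### A.2 Tools for the lower bounds

Fix an even probability density $f_\xi$ that is the square of a smooth function supported in $[-\frac14,\frac14]$. Its score $\Lambda=f_\xi'/f_\xi$ has mean zero and finite variance. For $g$ with values in $[\frac14,\frac34]$, we use the labels
$$y_i=g(w^\top x_i)+\xi_i,\qquad\xi_i\sim f_\xi\ \text{ i.i.d. and independent of }(X,w).$$
These satisfy A2. In the dense case we take $w=V/\|V\|$, where $V$ is independent of $X$ and the variables $V_j-1$ are i.i.d. with density $f_\xi$. Then every $w_j$ is at least $3/(5\sqrt d)$.

Let $\mathbb P_g$ be the law of $(X,b)$, and put $\|\Delta\|_*^2=\mathbb E[\Delta'(Z)^2+(1+Z^2)\Delta(Z)^2]$.

**Lemma 3.** *Let $d\ge2$. Let $g$ and $g+\Delta$ be smooth members of $\mathcal G$ with values in $[\frac14,\frac34]$, with $\theta=\theta(g)\ge\theta_0$ and $\mathbb EZ\Delta(Z)=0$.*

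*(a) If $w$ is fixed and $\Delta$ vanishes outside $[1,2]$, then*
$$\operatorname{TV}(\mathbb P_g,\mathbb P_{g+\Delta})\le\tfrac14+C\sqrt N\,\|\Delta\|_\gamma.$$

*(b) If $w=V/\|V\|$ and $n\ge32d$, then*
$$\operatorname{TV}(\mathbb P_g,\mathbb P_{g+\Delta})\le\tfrac14+C\sqrt{1+d^2/n}\,\|\Delta\|_*.$$

*Proof.* Condition on $X$, and let $H$ be the orthogonal projector onto its column space. For $t\in[0,1]$ put
$$g_t=g+t\Delta,\qquad T_t(V,\xi)=X^\top\big(g_t(Xw)+\xi\big),\qquad\delta=\Delta(z),\qquad D=\operatorname{diag}(g_t'(z)).$$
Let $\dot w\perp w$ be a smooth function of $w$, to be chosen, and set $r=\delta-DX\dot w$. The derivative of $T_t$ along the vector field $(\|V\|\dot w,\ Hr)$ is
$$X^\top DX\dot w+X^\top r=X^\top\delta=\partial_tT_t.$$
Take a smooth $F$ with $|F|\le1$, and integrate by parts against the smooth, compactly supported density of $(V,\xi)$. Since $Hr$ does not depend on $\xi$, we obtain
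$$\frac d{dt}\mathbb E[F(T_t)\mid X]=-\mathbb E[F(T_t)\Sigma_t\mid X],$$
where
$$\Sigma_t=\operatorname{div}_V(\|V\|\dot w)+\|V\|\,\dot w^\top\Lambda(V-\mathbf 1)+(Hr)^\top\Lambda(\xi).\tag{6}$$
Hence the total variation distance given $X$ is at most $\int_0^1\mathbb E[\,|\Sigma_t|\mid X]\,dt$. Given $(X,V)$, the last term of (6) has mean absolute value at most $C\|Hr\|$.

If $n\ge32d$, Proposition 1(2) gives $\sigma_{\min}(X)\ge\sqrt n/2$ outside an event of probability at most $\frac14$. On that event we bound the conditional distance by 1. Off it,
$$\|Hr\|\le2\|X^\top r\|/\sqrt n.\tag{7}$$

*(a)* Here $V$ is absent and $\dot w=0$, so $r=\delta$. If $n<32d$, use $\mathbb E\|H\delta\|^2\le n\|\Delta\|_\gamma^2\le32N\|\Delta\|_\gamma^2$. Otherwise use (7) and, since $\mathbb EZ\Delta(Z)=0$,
$$\mathbb E\|X^\top\delta\|^2=n\,\mathbb EZ^2\Delta(Z)^2+n(d-1)\|\Delta\|_\gamma^2\le n(d+3)\|\Delta\|_\gamma^2.$$

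*(b)* Choose
$$\dot w=\frac{PX^\top\delta}{n\theta}.$$
We bound the three terms of (6) by conditioning on $V$ and averaging over $X$.

For the first term, direct differentiation gives
$$\operatorname{div}_V(\|V\|\dot w)=\frac1{n\theta}\sum_{i=1}^n\Big[\Delta'(z_i)\|Px_i\|^2-(d-1)z_i\Delta(z_i)\Big].$$
The summands are i.i.d., and they are centered because $\mathbb E\Delta'(Z)=\mathbb EZ\Delta(Z)$. The second moment is therefore at most $C(d^2/n)\|\Delta\|_*^2$.

For the second term, $\mathbb E[\dot w\dot w^\top\mid V]=P\|\Delta\|_\gamma^2/(n\theta^2)$. Also $\|V\|^2\le2d$ and $\mathbb E\|\Lambda(V-\mathbf1)\|^2\le Cd$. So its second moment obeys the same bound.

For the third term, the choice of $\dot w$ gives $X^\top r=(z^\top\delta)w-M\dot w$, where
$$M=w(Dz)^\top XP+\big(PX^\top DXP-(\operatorname{tr}D)P\big)+(\operatorname{tr}D-n\theta)P.$$
We have $\mathbb E(z^\top\delta)^2\le n\|\Delta\|_*^2$. Since $XP$ is independent of $z$, Gaussian moment bounds and Proposition 1(3) give
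$$\mathbb E[\|M\|_{\rm op}^4\mid z]^{1/2}\le C\big(d\|z\|^2+nd+(\operatorname{tr}D-n\theta)^2\big),\qquad\mathbb E[\|\dot w\|^4\mid z]^{1/2}\le\frac{Cd\|\delta\|^2}{n^2}.$$
The diagonal entries of $D$ are i.i.d. in $[0,1]$ with mean $\theta(g_t)=\theta$. Expanding the sums shows that each of
$$\mathbb E\|z\|^2\|\delta\|^2,\qquad n\,\mathbb E\|\delta\|^2,\qquad\mathbb E(\operatorname{tr}D-n\theta)^2\|\delta\|^2$$
is at most $n^2\|\Delta\|_*^2$. By Cauchy–Schwarz given $z$, it follows that $\mathbb E\|M\dot w\|^2\le Cd^2\|\Delta\|_*^2$. Thus $\mathbb E\|X^\top r\|^2\le C(n+d^2)\|\Delta\|_*^2$, and (7) completes the proof. ∎

Our base transfer function is $g_0(t)=\frac12+\frac1{4\pi}\arctan t$. It takes values in $[\frac38,\frac58]$, and Jensen's inequality gives $\theta(g_0)\ge1/(8\pi)>1/30$.

**Lemma 4.** *Let $I_j=[t_j,t_j+\ell_j]$, $j\le K$, be non-overlapping intervals with $t_j\ge1$ and $\ell_j\le1/t_j$. There are smooth functions $\Delta_j$ supported in $I_j$ with*
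$$\mathbb EZ\Delta_j(Z)=0,\qquad\|\Delta_j\|_\gamma^2\asymp\ell_j\varphi(t_j),\qquad\|\Delta_j\|_*^2\le C\varphi(t_j)/\ell_j.$$
*Suppose $0\le\epsilon_j\le c_0\ell_j/t_j^2$, where $c_0$ is a small absolute constant. Then, for every $J\subseteq\{1,\dots,K\}$, the function $g_J=g_0+\sum_{j\in J}\epsilon_j\Delta_j$ lies in $\mathcal G$, takes values in $[\frac38,\frac58]$, and has $\theta(g_J)=\theta(g_0)$.*

*If also $\operatorname{TV}(\mathbb P_{g_J},\mathbb P_{g_{J'}})\le\frac12$ whenever $J$ and $J'$ differ in one element, then every summary learner has worst-case risk at least $\frac1{16}\sum_j\epsilon_j^2\|\Delta_j\|_\gamma^2$.*

*Proof.* Fix a nonzero smooth $\psi$ supported in $[0,1]$ with $\int\psi=0$, and set
$$\Delta_j(t)=\frac{t_j\varphi(t_j)}{t\varphi(t)}\,\psi\Big(\frac{t-t_j}{\ell_j}\Big).$$
On $I_j$ the prefactor lies in $[\frac12,e^{3/2}]$, its logarithmic derivative lies in $[0,2/\ell_j]$, and $1+t^2\le5t_j^2\le5/\ell_j^2$. This gives the three displayed properties, together with $|\Delta_j'|\le C/\ell_j$.

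For small $c_0$ we then have $\epsilon_j|\Delta_j'|\le g_0'$ on $I_j$, so $0\le g_J'\le2g_0'\le1$. The range of $g_J$ is as claimed because it is monotone and equals $g_0$ outside a compact set.

By (5), any learner yields an estimate of $g_J$ whose squared $\|\cdot\|_\gamma$-error is at most the excess risk. Draw $J$ uniformly. Test whether $j\in J$ by choosing the nearer of the two candidates on $I_j$. This test errs with probability at least $\frac14$, and an error costs at least $\frac14\epsilon_j^2\|\Delta_j\|_\gamma^2$. Summing over $j$, as in Assouad's lemma [21], gives the bound. ∎

**Lemma 5.** *Suppose $2\le s\le d/2$ or $s=d\ge2$. Even with all labels observed, the minimax risk is at least $c\min\{1,s\log(ed/s)/n\}$. For $s=d$, this remains true when all entries of $w$ are at least $1/(2\sqrt d)$.*

*Proof.* Let $\epsilon\le\frac14$. In the sparse case, consider $w=(\sqrt{1-\epsilon^2},\epsilon v)$ with $v$ an $(s-1)$-sparse unit vector. In the dense case, consider $w\propto\mathbf1+\epsilon(v,-v)$ with $v\in\{\pm1\}^{\lfloor d/2\rfloor}$, padding $(v,-v)$ with a zero if $d$ is odd.

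In either case, the Varshamov–Gilbert bound gives a family of at least two such vectors with log-cardinality at least $cs\log(ed/s)$ and pairwise distances in $[c\epsilon,2\epsilon]$. Use Bernoulli labels with mean $g_0(w^\top x)$. The pairwise Kullback–Leibler divergences of the samples are at most $Cn\epsilon^2$. Projection onto linear functions shows that the regression functions are at least $\theta(g_0)\|w-w'\|$ apart in $L_2$.

Take $\epsilon^2=c\min\{1,s\log(ed/s)/n\}$ and apply Fano's inequality, or the two-point bound if the family has bounded size [21]. ∎

## B Proof of Theorem 1

**Lower bound.** Let $K=\lceil N^{1/3}\rceil$, and split $[1,\frac32]$ into $K$ intervals of length $\ell=1/(2K)$. In Lemma 4 take $\epsilon_j=c_1\ell$. Then $N\epsilon_j^2\|\Delta_j\|_\gamma^2\le Cc_1^2$. For small $c_1$, Lemma 3(a) bounds the relevant distances by $\frac12$. The risk is therefore at least $cK\ell^3\ge cN^{-2/3}$. Lemma 5 supplies the other term.

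**Upper bound.** Put $\alpha^2=s\log(ed/s)/n$, $r_0=N^{-1/3}$ and $u=\hat w$. We may assume $\alpha\le1$. Since $s\log(ed/s)\le d$,
$$\alpha\sqrt{n/d}\le1.\tag{8}$$
The event $\hat\nu<\theta_0/2$ has probability at most $C/n$, so it contributes at most $C\alpha^2$ to the risk. All $O_*$ bounds in this proof refer to variables restricted to its complement.

*Step 1: the projections.* The vector $u$ maximizes $b^\top u$ over $s$-sparse unit vectors. Hence
$$\tfrac\theta2\|u-w\|^2\le(b-\theta w)^\top(u-w)\le\|b-\theta w\|_{(2s)}\|u-w\|.$$
By Lemma 1 and Proposition 1(1), $\|u-w\|=O_*(\alpha)$. Lemma 1 also gives
$$p=\tilde Xu+\eta y,\qquad\eta=\frac{(\zeta-\zeta')^\top Pu}{\sqrt n\,\hat\nu}.$$
The vector $Pu$ is $2s$-sparse, with norm $\tau\le\|u-w\|$. Therefore
$$\eta/\tau=O_*(\alpha),\qquad\eta=O_*(\alpha^2).\tag{9}$$
If $\tau=0$, then $\eta=0$ and we read $\eta/\tau$ as $0$.

*Step 2: the imputed labels.* Let $S$ be the support of $w$. For $j\notin S$ we have $nb_j^2\le\zeta_j^2$. Thus $\kappa\ge|S^c|^2/(|S^c|+\|\zeta\|^2)$, and since $|S^c|\ge d/2$, we get $1/\kappa=O_*(1/d)$.

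Given $(z,y)$, let $B_j(x)=\sqrt n\,\hat\theta w_j+\hat\nu x_j$ and
$$G(x)=\sum_{j=1}^d\Big[x_j\arctan B_j(x)-\frac{\hat\nu}{1+B_j(x)^2}\Big].$$
Then $G(\zeta)=\zeta^\top v_0-\hat\nu\kappa$. Write $\zeta=P\bar\zeta$, with $\bar\zeta\sim N(0,I_d)$ independent of $(z,y)$. By Stein's identity, $G(\bar\zeta)$ is conditionally a sum of independent centered sub-Gaussian terms, so it is $O_*(\sqrt d)$. Moreover $\|\zeta-\bar\zeta\|=O_*(1)$, and $\|\nabla G\|\le C(\sqrt d+\|\bar\zeta\|)$ on the segment between these points. So $G(\zeta)=O_*(\sqrt d)$.

Next, $|u^\top v_0|\le\frac\pi2\sqrt s$ and $\zeta^\top u=\zeta^\top Pu=O_*(\sqrt n\,\alpha^2)$. By (8), their product is $O_*(\alpha d)$. Also $\zeta'^\top v=O_*(\sqrt d)$, because $\zeta'$ is independent of $v$ and $\|v\|\le\frac\pi2\sqrt d$. Lemma 1 now gives
$$\tilde y=(1+\epsilon)y+\tilde X\tilde v,$$
where
$$\epsilon=\frac{(\zeta-\zeta')^\top v}{\hat\nu\kappa}-1=O_*(\alpha+d^{-1/2}),\qquad\tilde v=\frac{\sqrt n\,v}\kappa,\qquad\|\tilde v\|=O_*\big(\sqrt{n/d}\big).\tag{10}$$

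*Step 3: reduction to four dimensions.* Choose orthonormal vectors $o_1,o_2\perp w$, depending only on $(z,y,\zeta)$, such that $u,\tilde v\in\operatorname{span}(w,o_1,o_2)$. By Lemma 1, the vectors
$$\chi_i=\big(z_i,\ (\tilde Xo_1)_i,\ (\tilde Xo_2)_i,\ y_i\big)$$
are i.i.d. copies of $\chi$. We have $p_i=a^\top\chi_i$ and $\tilde y_i-y_i=m^\top\chi_i$, with
$$a=(u^\top w,\ u^\top o_1,\ u^\top o_2,\ \eta),\qquad m=(\tilde v^\top w,\ \tilde v^\top o_1,\ \tilde v^\top o_2,\ \epsilon).$$
Since $\tilde v\perp u$,
$$a_1m_1+a_2m_2+a_3m_3=0,\qquad m_1=\tilde v^\top(w-u)=O_*\big(\alpha\sqrt{n/d}\big).\tag{11}$$
Let $\hat\alpha=\|a-a_0\|=O_*(\alpha)$. We discard the event $\hat\alpha>1$, which has probability at most $C\alpha^2$.

Put $\Delta=\hat g-g$, a 1-Lipschitz function. Optimality of $\hat g$ in the LPAV gives
$$\mathbb E_n\big[(\hat g(a^\top\chi)-y_0)^2-(g(a^\top\chi)-y_0)^2\big]\le2\,\mathbb E_n\big[(m^\top\chi)\Delta(a^\top\chi)\big].\tag{12}$$

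*Step 4: the population terms.* In this step $a$, $m$ and $\Delta$ are held fixed. Write $a^\top\chi=U+\eta y_0$ and $m^\top\chi=U'+\epsilon y_0$. By (11), $U$ and $U'$ are independent centered Gaussians. Also $\|a^\top\chi-z_0\|_{L_2}\le2\hat\alpha$.

The $\mathbb E_\chi$ version of the left side of (12) equals
$$\mathbb E_\chi\Delta(a^\top\chi)^2+2\,\mathbb E_\chi\Delta(a^\top\chi)\big(g(a^\top\chi)-g(z_0)\big)+2\,\mathbb E_\chi\Delta(a^\top\chi)\big(g(z_0)-y_0\big).$$
The last expectation vanishes if $a^\top\chi$ is replaced by $U$, so its magnitude is at most $|\eta|$. The whole expression is thus at least $\frac14\|\Delta\|_\gamma^2-C\hat\alpha^2-2|\eta|$.

On the right side, $|\mathbb E_\chi\,\epsilon y_0\Delta(a^\top\chi)|\le|\epsilon|(\|\Delta\|_\gamma+2\hat\alpha)$. For the remaining term, start from $\mathbb E_\chi U'\Delta(U+\eta g(U))=0$ and make two replacements.

Replacing $g(U)$ by $g(z_0)$ changes the expectation by at most $|\eta|\,\|\tilde v\|\,\|u-w\|$.

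Replacing $g(z_0)$ by $y_0$ changes the part containing $m_1z_0$ by at most $|m_1\eta|$. For the other part, Gaussian integration by parts and (11) give, for every real $x$,
$$\mathbb E\big[(m_2\omega_1+m_3\omega_2)\Delta(x+a_2\omega_1+a_3\omega_2)\big]=-a_1m_1\Gamma(x),\qquad\Gamma(x)=\mathbb E\Delta'(x+\tau Z).$$
Here $|\Gamma''|\le\tau^{-2}$. Expand $\Gamma(a_1z_0+\eta y_0)$ around $a_1z_0+\eta g(z_0)$. The linear term has mean zero because $\mathbb E[y_0\mid z_0]=g(z_0)$. So this part changes by at most $|m_1|\eta^2/\tau^2$. If $\tau=0$, then $\eta=0$ and there is no change.

By (8)–(11), we conclude that
$$\mathbb E_\chi U'\Delta(a^\top\chi)=O_*\big(\alpha^3\sqrt{n/d}\big)=O_*(\alpha^2).$$

*Step 5: conclusion.* Lemma 2 is uniform in $(f,a)$, and (12) is linear in $m$. Combining it with Step 4 gives
$$\|\Delta\|_\gamma^2\le O_*(\alpha^2)+C|m_1|W_0+C\big(\|\Delta\|_\gamma+\hat\alpha+r_0\big)\big(|\epsilon|+(1+\|m\|)W\big).$$
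By (10), (11) and Hölder's inequality,
$$\mathbb E|m_1|W_0\le\frac{C\alpha}{\sqrt d},\qquad\mathbb E\epsilon^2\le C\Big(\alpha^2+\frac1d\Big),\qquad\mathbb E(1+\|m\|)^2W^2\le C\,\frac{1+n/d}{nr_0}\le Cr_0^2.$$
Use the AM–GM inequality to absorb $\|\Delta\|_\gamma$ into the left side, and take expectations. This yields $\mathbb E\|\Delta\|_\gamma^2\le C(\alpha^2+r_0^2)$. Together with (4) and Step 1, it proves the theorem. ∎

With the true labels, $m=0$ and we may take $r_0=n^{-1/3}$. This gives the benchmark quoted in Section 3.

## C Proof of Theorem 2

**Lower bound.** Lemma 5 gives $c\min\{1,d/n\}$, which suffices if $n<32d$. Otherwise let $\bar A=1+d^2/n$ and $K=\lceil1+\log\bar A\rceil$. In Lemma 4 take
$$t_j=\sqrt j,\qquad\ell_j=\sqrt{j+1}-\sqrt j\asymp j^{-1/2},\qquad\epsilon_j^2=\frac{c_1^2\,\ell_j}{\bar A\,\varphi(t_j)}.$$
For $j\le K$,
$$\frac{\epsilon_j^2t_j^4}{\ell_j^2}\le\frac{Cc_1^2j^{5/2}e^{j/2}}{\bar A}\le Cc_1^2,\qquad\bar A\,\epsilon_j^2\|\Delta_j\|_*^2\le Cc_1^2.$$
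For small $c_1$, the first inequality makes the $\epsilon_j$ admissible. The second, with Lemma 3(b), bounds the relevant distances by $\frac12$. The risk is therefore at least
$$c\sum_{j\le K}\frac{\ell_j^2}{\bar A}\ge\frac c{\bar A}\sum_{j\le K}\frac1j\ge c\min\Big\{1,\frac n{d^2}\Big\}\log\log\Big(16+\frac{d^2}n\Big).$$
Every weight vector used has all entries at least $1/(2\sqrt d)$.

**Upper bound.** Put $\mu=d/n$ and $A=d^2/n=n\mu^2$. The risk never exceeds 1, so we may assume $\mu\le\theta_0^2$ and $A\ge16$. By Lemma 1,
$$\mathbb E\|\hat w-w\|^2\le4\,\mathbb E\|b-\theta w\|^2/\theta^2\le C\mu.$$
By (4), it remains to bound $\mathbb E\|\hat g-g\|_\gamma^2$.

*Step 1: coupling with an i.i.d. sample.* By Lemma 1, $\omega=\tilde X\zeta/\|\zeta\|$ has law $N(0,I_n)$ and is independent of $(z,y)$, and
$$p=\hat\theta z+\frac{\hat\nu\|\zeta\|}{\sqrt n}\,\omega+\frac{\|\zeta\|^2-\zeta'^\top\zeta}n\,y.$$
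Let $\sigma=\nu\sqrt\mu$ and $\rho=(\theta^2+\sigma^2)^{1/2}\asymp1$. The vector
$$p^0=\theta z+\sigma\omega+\mu y$$
has i.i.d. entries. Since $d\le n$, corresponding coefficients in $p$ and $p^0$ differ by $O_*(n^{-1/2})$. Hence $\mathbb E\|p-p^0\|^2/n\le C/n$. Since $\|b\|^2=\hat\theta^2+\hat\nu^2\|\zeta\|^2/n$, we also have $\mathbb E(\|b\|-\rho)^2\le C/n$.

Define $\hat g^0$ as in QQFit, with $(p^0,\rho)$ in place of $(p,\|b\|)$. Sorting and clipping are contractions, and $\Psi(Z)$ is uniform. Therefore
$$\mathbb E\|\hat g-\hat g^0\|_\gamma^2\le\frac C{n\mu^2}=\frac CA.\tag{13}$$

*Step 2: the bend.* Let $F$ be the distribution function of $p^0_1$. We claim that for $|t|\le\mu^{-1/2}$ and $a\in[0,1]$,
$$\Big|F(\rho t+\mu a)-\Psi(t)-\frac{\mu\varphi(t)}\rho\big(a-g(t)\big)\Big|\le C_1\sqrt\mu\,\frac{\mu\varphi(t)}\rho.\tag{14}$$

Let $U=(\theta z_1+\sigma\omega_1)/\rho$, which is standard normal. Put $\Xi=(\rho t-\theta z_1)/\sigma$ and $\eta=\mu(a-y_1)/\sigma$, so that $|\eta|\le\sqrt\mu/\nu\le1$. Integrating out $\omega_1$,
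$$F(\rho t+\mu a)-\Psi(t)=\mathbb E[\Psi(\Xi+\eta)-\Psi(\Xi)].$$
By Taylor's theorem, the integrand differs from $\eta\varphi(\Xi)$ by at most $\eta^2e^{2|\Xi|}\varphi(\Xi)$. For any function $k$, Bayes' formula gives
$$\mathbb E[\varphi(\Xi)k(z_1)]=\frac{\sigma\varphi(t)}\rho\,\mathbb E[k(z_1)\mid U=t].$$
Given $U=t$, we have $z_1\sim N(\theta t/\rho,\ \sigma^2/\rho^2)$ and $\Xi\sim N(\sigma t/\rho,\ \theta^2/\rho^2)$.

The main term is thus $\frac{\mu\varphi(t)}\rho\big(a-\mathbb E[g(z_1)\mid U=t]\big)$, and
$$\big|\mathbb E[g(z_1)\mid U=t]-g(t)\big|\le(1-\theta/\rho)|t|+\sigma/\rho\le C\sqrt\mu.$$
Since $\sigma|t|/\rho\le C$, the remainder is at most $C(\mu/\sigma)^2\sigma\varphi(t)\le C\mu^{3/2}\varphi(t)$. This proves (14).

*Step 3: the sampling error.* Let $F_n$ be the empirical distribution function of $p^0$. Fix $|t|\le\mu^{-1/2}$ and $2C_1\sqrt\mu\le r\le1$.

- If $\hat g^0(t)>g(t)+r$, then $a=g(t)+r$ lies in $[0,1]$ and $F_n(\rho t+\mu a)<\Psi(t)$.
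- If $\hat g^0(t)<g(t)-r$, then $a=g(t)-r$ lies in $[0,1]$ and $F_n(\rho t+\mu a)\ge\Psi(t)$.

In both cases, (14) forces $|F_n-F|\ge\mu\varphi(t)r/(2\rho)$ at the point $\rho t+\mu a$. Since $\mu(1+|t|)\le2$, at that point
$$F(1-F)\le\Psi(-|t|)+C\mu\varphi(t)\le\frac{C\varphi(t)}{1+|t|}.$$
The deviation $\mu\varphi(t)r/(2\rho)$ obeys the same upper bound. Bernstein's inequality therefore gives
$$\mathbb P\big(|\hat g^0(t)-g(t)|>r\big)\le4\exp\big(-cA(1+|t|)\varphi(t)r^2\big).$$
Integrating in $r$,
$$\mathbb E\big(\hat g^0(t)-g(t)\big)^2\le C\mu+\frac C{A(1+|t|)\varphi(t)}.$$
Use this for $|t|\le\min\{\mu^{-1/2},\sqrt{2\log A}\}$. The remaining values of $t$ have Gaussian measure at most $\mu+1/A$, and there the squared error is at most 1. Hence
$$\mathbb E\|\hat g^0-g\|_\gamma^2\le C\mu+\frac CA\Big(1+\int_0^{\sqrt{2\log A}}\frac{dt}{1+t}\Big)\le C\Big(\mu+\frac{\log\log A}A\Big).$$
With (13), this proves the theorem. ∎

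## D Proof of Theorem 3

**Lower bound.** Fix a set $S$ of $s$ coordinates, and place on it the hard instances of Theorem 2 in dimension $s$. They belong to the class in Theorem 3.

Consider a *restricted run* of the method, in which the columns of $X$ outside $S$ are replaced by zeros until the final stage. Its iterates $w_t$ are supported on $S$. Everything it is shown before the final stage is a function of $(X_S,b_S)$ and its own randomness. The other columns are independent of $(X_S,y)$, and their law does not depend on the model. The restricted run is therefore a randomized summary learner in dimension $s$. By Theorem 2, its worst-case risk is at least $c\,\mathcal D(n,s)$.

Condition on $(X_S,y)$ and on the method's randomness. Fix $t<T$ and $j\notin S$, and let $p=Xw_t$. For the true data and any $f\in\mathcal G$,
$$n\,\partial_jL_f(w_t)=\sum_ix_{ij}f(p_i)-\sum_ix_{ij}y_i,$$
where the $x_{ij}$ are conditionally i.i.d. standard normal. Order the samples by $p_i$. Since $f$ is nondecreasing with values in $[0,1]$, the first sum is bounded in magnitude by the largest absolute suffix sum of the $x_{ij}$. Lévy's maximal inequality and the Gaussian tail bound give
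$$\mathbb P\Big(\sup_{f\in\mathcal G}|\partial_jL_f(w_t)|>\lambda\Big)\le3e^{-n\lambda^2/8}.$$

Thus, outside an event of probability $3dTe^{-n\lambda^2/8}\le n^{-2}$, the true residual $r_\lambda(w_t,f)$ vanishes off $S$ for all $t<T$ and all $f\in\mathcal G$. On $S$ it equals the restricted residual. By induction on $t$, the true and restricted runs then coincide, so their risks differ by at most $n^{-2}$.

For large $C$, the two bounds on $\lambda$ force $n$ to exceed any prescribed constant. Since $\mathcal D(n,s)\ge1/n$, the term $n^{-2}$ is absorbed.

**Upper bound.** At $t=0$ the method sees $r_\lambda(0,0)=-\operatorname{Prox}_\lambda(b)$. Each $b_j-\theta w_j$ is an average of $n$ i.i.d. centered variables with bounded sub-Gaussian norm. So $\|b-\theta w\|_\infty<\lambda$ with probability at least $1-1/n$.

On this event, $|b_j|<\lambda$ off the support $S$ of $w$, while $|b_j|>\theta_0/(2\sqrt s)-\lambda\ge\lambda$ on $S$. The method thus learns $S$ and $b_S$. When it is shown $X$, it runs QQFit on $(X_S,b_S)$. By Theorem 2, its risk is at most $C\,\mathcal D(n,s)+1/n\le C\,\mathcal D(n,s)$. ∎
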